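# Hardness of Estimating an Exact Center of Symmetry under the Noisy Parity Assumption, with Application to Depth for Big Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some functional depths order curves by their distance to a center of symmetry, and for big data that center has to be computed quickly. We ask how good a quickly computed center can be, given $n$ independent, uncontaminated observations from an exactly centrally symmetric distribution on $\mathbb R^p$. We assume that learning parity with constant noise on $k$ bits is hard for circuits of size $2^{k^\gamma}$, for some $\gamma>1/2$. We construct centrally symmetric distributions, with smooth densities and identity covariance, on which Tukey's median has mean squared error at most $p^{-\log p}$ from $O(p)$ observations. Yet every polynomial-time estimator has, on one of them, mean squared error at least $(1-o(1))p/n$, which is that of the sample mean. Moreover, for any fixed $0<\beta<2-1/\gamma$, its output has Tukey depth at most $\exp\{-(\log p)^\beta\}$ with high probability, whereas the center has depth $1/2$. For statistical query estimators of polynomial complexity we prove a polynomially small bound on the depth, with no hardness assumption. In the other direction, a linear program of polynomial size attains depth $C(\log p)/p$ for any fixed $C$.

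## 1 Introduction

A depth function ranks observations from the center of a distribution outwards. The first example was given by Tukey (1975). General requirements were laid down by Zuo and Serfling (2000) for multivariate data and by Nieto-Reyes and Battey (2016) for functional data, and both lists ask that a center of symmetry be a deepest point. The metric depth of Nieto-Reyes and Battey (2021) is built directly on such a center and is expensive to compute. Nieto-Reyes and Aston (2022) therefore replace the center by a random one, obtained quickly from two subsamples. Their proposal raises a question that concerns every depth meant for big data: if a center of symmetry exists, can any fast procedure find a point that is even roughly central?

We study this question in a very favorable setting. The observations are independent curves recorded at $p$ points. There are no outliers, the covariance is the identity, and the distribution is exactly symmetric under reflection through an unknown $\theta$. This is the symmetric location model. On the real line, under regularity conditions, its center can be estimated asymptotically as well as if the shape were known (Stone, 1975; see Gupta et al., 2023, for finite samples). In $\mathbb R^p$, Tukey's median finds a point of depth at least $1/4$ from $O(p)$ observations, whatever the shape. So the only possible obstacle is computation.

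The aim of this paper is to show that the obstacle is real, provided that learning parity with noise is subexponentially hard (Assumption 2.2). Theorem 3.8 gives a class of symmetric distributions on which the error of Tukey's median is smaller than every power of $1/p$. On the same class, no polynomial-time estimator improves on the worst-case risk of the sample mean by any constant factor. Nor can it guarantee a point whose depth stays bounded away from zero. The statement about depth persists when each observation is Gaussian with mean $\theta$ and its own random covariance (Corollary 3.9).

The earlier hardness results that we know concern worst-case data sets or contamination. They include the hardness of computing the Tukey depth (Johnson and Preparata, 1978), of robust subspace recovery (Hardt and Moitra, 2013) and of robust mean estimation (Diakonikolas et al., 2017; Hopkins and Li, 2019). They do not cover exact symmetry, and indeed the center of an exactly symmetric finite data set is just its mean. For some structured symmetric families, such as elliptical ones, efficient robust estimators are known (Novikov et al., 2023).

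The closest results come from learning theory. The reductions of Daniely (2016) and Tiegel (2023) show, under hardness assumptions, that a distribution symmetric about the origin cannot be told from one in which the origin is shallow. There the second distribution need not be symmetric about any point. Bruna et al. (2021) give symmetric distributions that cannot be told from a Gaussian, but their projections are nearly normal in distribution, so the sample mean remains deep. To our knowledge, this is the first computational lower bound for finding a deep point in the uncontaminated symmetric model.

Our construction borrows three ideas. Daniely (2016) and Alman and Williams (2017) use the fact that a parity agrees with a low-degree real polynomial on most inputs. Ding et al. (2025) let noisy parities generate their own noise, level by level, to build pseudorandom functions. We prove a version in which the output is a real linear combination of the parities, which is what makes them visible to halfspaces. Each step of that proof turns a noisy bit into additive noise, in the manner of Ma and Wu (2015).

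Section 2 fixes the notation and states the assumption. Section 3 defines the distributions and proves the main theorem. Section 4 applies it to the random center, gives the unconditional bound for statistical queries, and shows what subsampling can achieve. Section 5 concludes.

## 2 Notation and background on depth and computation

We work in $\mathbb R^p$ with the Euclidean distance $d$. It represents curves or images recorded at $p$ points or, isometrically, the span of $p$ orthonormal functions in $\mathbb L_2$. Logarithms are natural. A sequence is *negligible* if it is $o(p^{-A})$ for every $A$. A *fair sign* is uniform on $\{-1,1\}$.

The distribution $P$ of $X$ is *centrally symmetric* about $\theta$ if $X-\theta$ and $\theta-X$ have the same law. The *Tukey depth* is
$$D_H(z,P):=\inf_{u\neq0}P\{y:\langle u,y-z\rangle\le0\}.$$
A *Tukey median* is any measurable maximizer $\hat\theta_H$ of $D_H(\cdot,P_n)$, where $P_n$ is the empirical distribution. If $P$ has a density and is centrally symmetric about $\theta$, then $D_H(\theta,P)=1/2$.

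Let $\mathcal S$ be the support of $P$ and
$$\mathfrak H^z_x:=\{y\in\mathcal S: d(y,x)\ge\max\{d(x,z),d(y,z)\}\}.$$
Following Nieto-Reyes and Battey (2021), $z\in\mathcal S$ is a *center of $(d,\delta)$-symmetry* if $P(\mathfrak H^z_x)\ge 1/2-\delta$ for all $x\in\mathcal S$. For $\delta=1/2$ the condition is void. A *random center* (Nieto-Reyes and Aston, 2022) satisfies the same condition with $P$ replaced by the empirical distribution of one subsample and $x$ ranging over another.

**Proposition 2.1.** *If $\mathcal S=\mathbb R^p$, then $z$ is a center of $(d,\delta)$-symmetry if and only if $D_H(z,P)\ge1/2-\delta$.*

*Proof.* Let $u\ne0$ and $\lambda>0$. Expanding $\|y-z-\lambda u\|^2$ gives
$$\{y:\langle u,y-z\rangle\le0\}\subseteq\mathfrak H^z_{z+\lambda u}\subseteq\{y:\langle u,y-z\rangle\le\lambda\|u\|^2/2\}.$$
Letting $\lambda\downarrow0$ and noting that $\mathfrak H^z_z=\mathbb R^p$, we obtain $\inf_xP(\mathfrak H^z_x)=D_H(z,P)$. ∎

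A *polynomial-time estimator* is a sequence, indexed by $p$, of randomized Boolean circuits of size at most $p^C$, for a constant $C\ge1$. The circuit reads $n=n(p)\le p^C$ independent observations, with each coordinate written in fixed point with at most $p^C$ binary digits. It returns a vector in the same format. Tests are defined likewise. The definition covers procedures that subsample an arbitrarily large data set.

For $v,a\in\{0,1\}^k$, let $|v|:=\sum_hv_h$ and $\chi_v(a):=(-1)^{\sum_hv_ha_h}$. The *parities* $\chi_v$ are orthonormal under the uniform distribution. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

**Assumption 2.2** (Learning parity with noise). *There are constants $\eta\in(0,1/2)$ and $\gamma\in(1/2,1)$ such that the following holds for all large $k$ and all $n\le2^{k^\gamma}$. Let $v,a_1,\dots,a_n$ be uniform on $\{0,1\}^k$, let $\zeta_1,\dots,\zeta_n$ be signs equal to $-1$ with probability $\eta$, and let $c_1,\dots,c_n$ be fair signs, all independent. No randomized circuit of size at most $2^{k^\gamma}$ has advantage larger than $2^{-k^\gamma}$ between $(a_h,\chi_v(a_h)\zeta_h)_{h\le n}$ and $(a_h,c_h)_{h\le n}$.*

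Assumptions of this form are used in cryptography (Yu and Zhang, 2016). The algorithm of Blum et al. (2003) takes time $2^{O(k/\log k)}$, which is compatible with every $\gamma<1$.

We use three known results.

**R-1.** For $n>p$, the probability that $|P_n(H)-P(H)|>1/8$ for some closed halfspace $H$ is at most $8\{en/(p+1)\}^{p+1}e^{-n/2048}$ (Devroye et al., 1996, Chapters 12 and 13). Hence there is an absolute constant $c_0$ such that this probability is at most $e^{-n/c_0}$ when $n\ge c_0p$.

**R-2.** Suppose that a suitably measurable class of sets has at most $\Pi$ traces on any $2r$ points, and that $r\ge8/\tau$. The probability that some set of the class with probability larger than $\tau$ contains none of $r$ independent observations is at most $2\Pi\,2^{-\tau r/2}$ (Blumer et al., 1989).

**R-3.** Let $F(V):=\int f'^2/f$ be the Fisher information of a variable $V$ with density $f$. Then $F(\lambda V)=F(V)/\lambda^2$, and adding an independent variable does not increase $F$. The information of standardized sums of independent, identically distributed variables with finite variance tends to $1$ if it is ever finite (Johnson and Barron, 2004). It is finite for a sum of three uniform variables, whose density is continuously differentiable and vanishes quadratically at the endpoints. Thus the information $F_M$ of a standardized sum of $M$ uniform variables tends to $1$.

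## 3 Methodology

We start from almost Gaussian noise, in which each coordinate is a sum of uniform variables. We replace the leading binary digits of those variables by secret parities of a random vector $a$, and we append the low-degree parities of $a$ as extra coordinates. Each noisy coordinate is then, with high probability and to great accuracy, a linear function of the extra ones. Halfspaces detect this relation (Theorem 3.3), and fast procedures cannot (Theorem 3.6).

### 3.1 Definition of the parity model

Let $k$ and $t$ be integers, depending on $p$, with
$$\log p\le k\le(\log p)^2,\qquad1\le t<k,\qquad K:=\sum_{h=0}^t\binom kh\le\sqrt p.\tag{3.1}$$
Set
$$J:=p-K,\quad M:=k^3,\quad\sigma:=2^{-M},\quad\varepsilon:=e^{-k^2},\quad\alpha:=3k^6e^{-t^2/(2k)}.$$
Throughout, $p$ is sufficiently large. In particular, $JM^2\le p^2$ and $\varepsilon\le p^{-\log p}$. Write $\phi(a):=(\chi_v(a))_{|v|\le t}\in\mathbb R^K$.

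**Definition 3.1** (Parity model). A *key* is an array $s=(s_{lij})$ of elements of $\{0,1\}^k$, indexed by $1\le l\le J$ and $1\le i,j\le M$. Let $a$ be uniform on $\{0,1\}^k$. Define the *digits* $\xi_{lij}:=\chi_{s_{lij}}(a)$ for $i\le M$, and let $\xi_{lij}$ be independent fair signs for $i>M$. Put
$$Y_l:=\sqrt{\frac3M}\sum_{j=1}^M\sum_{i=1}^\infty2^{-i}\xi_{lij},\qquad W:=(\phi(a),Y_1,\dots,Y_J).$$
Then $P_{s,\theta}$ is the distribution of
$$X:=\theta+\sqrt{1-\sigma^2}\,RW+\sigma Z,$$
where $Z\sim N(0,I_p)$, and $R$, $W$ and $Z$ are independent. In the *sign version* $R$ is a fair sign, and in the *Gaussian version* $R\sim N(0,1)$. The *reference distribution* $Q_\theta$ is defined in the same way, with all the digits independent fair signs.

Under $Q_\theta$, the $Y_l$ are independent standardized sums of $M$ uniform variables, and they are independent of $a$. Results apply to both versions unless one is named.

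A key is *regular* if its entries are distinct and all satisfy $|s_{lij}|>t$. By the union bound, a uniformly random key fails to be regular with probability at most
$$(p^4/2+p^2K)2^{-k}\le p^42^{-k}.\tag{3.2}$$

### 3.2 Theoretical properties

**Proposition 3.2.** *$P_{s,\theta}$ is centrally symmetric about $\theta$ and has a smooth positive density. If $s$ is regular, its covariance is $I_p$, so the sample mean has mean squared error $p/n$.*

*Proof.* The pair $(R,Z)$ is symmetric, and $P_{s,\theta}$ is a convolution with a nondegenerate Gaussian. For a regular key, the coordinates of $\phi(a)$ and all the digits form an orthonormal system. As $\sum_{i\ge1}4^{-i}=1/3$, we get $\mathrm E\,WW^\top=I_p$. ∎

Although every projection has unit variance, all the points of appreciable depth lie extremely close to the center.

**Theorem 3.3.** *For every key $s$ and every $\theta$, if $D_H(z,P_{s,\theta})>\alpha$ then $\|z-\theta\|\le\varepsilon$.*

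*Proof.* Let $\rho:=2^{-M/2}$ and write $z-\theta=(\Delta',\Delta'')\in\mathbb R^K\times\mathbb R^J$. Call $u\in\mathbb R^p$ *thin* if
$$\|u\|\le2^{M/8}\quad\text{and}\quad\Pr\{|\langle u,W\rangle|>2^{-7M/8}\}\le2\alpha/3.$$
We first show that
$$|\langle u,z-\theta\rangle|\le\rho\quad\text{for every thin }u.\tag{3.3}$$
Given a value of $W$ with $|\langle u,W\rangle|\le2^{-7M/8}$, the second moment of $\langle u,X-\theta\rangle$ is at most $2\cdot2^{-7M/4}$. By Markov's inequality and $\alpha\ge e^{-k/2}$,
$$\Pr\{|\langle u,X-\theta\rangle|>\rho\}\le2\alpha/3+2\cdot2^{-3M/4}\le\alpha.$$
If (3.3) failed, one of the two closed halfspaces through $z$ with normal $u$ would have probability at most $\alpha$. This proves (3.3).

Every polynomial $g$ of degree at most $t$ on $\{0,1\}^k$ can be written uniquely as $g(a)=\langle\hat g,\phi(a)\rangle$. By Parseval's identity, $\|\hat g\|\le\max|g|$.

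Let $g$ be the indicator that $t$ prescribed coordinates of $a$ take prescribed values. It is nonzero with probability $2^{-t}\le e^{-t^2/(2k)}$, so $(\hat g,0)$ is thin. Each $\chi_v$ with $|v|\le t$ is a signed sum of $2^t$ such indicators. By (3.3), each coordinate of $\Delta'$ is at most $2^t\rho$ in absolute value.

To control $\Delta''$, take any $v\in\{0,1\}^k$. There are at most $t+1$ integers $x\in[0,|v|]$ within $t/2$ of $|v|/2$. Interpolate $(-1)^x$ at these integers by the Lagrange polynomial, and let $q_v(a)$ be its value at $x=\sum_hv_ha_h$. Then $q_v$ has degree at most $t$ and $\max|q_v|\le(t+1)k^t\le k^k$. By Hoeffding's inequality,
$$\Pr\{q_v(a)\ne\chi_v(a)\}\le2e^{-t^2/(2k)}.$$
Define
$$g_l:=\sqrt{\frac3M}\sum_{j=1}^M\sum_{i=1}^M2^{-i}q_{s_{lij}}.$$
Then $\|\hat g_l\|\le\sqrt{3M}\,k^k$. Outside an event of probability $2M^2e^{-t^2/(2k)}=2\alpha/3$, only the digits with $i>M$ contribute to $Y_l-g_l(a)$, and so $|Y_l-g_l(a)|\le\sqrt{3M}\,2^{-M}$. Hence $(-\hat g_l,\mathbf e_l)$ is thin, where $\mathbf e_l$ is the $l$th basis vector. By (3.3),
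$$|\Delta''_l|\le\rho+\|\hat g_l\|\,\|\Delta'\|\le\rho\,(1+2^{M/8}\sqrt p\,2^t).$$
As $p\le e^k$ and $M=k^3$, we conclude that $\|z-\theta\|\le2p\,2^k\,2^{-3M/8}\le\varepsilon$. ∎

**Corollary 3.4.** *Let $\alpha<1/4$ and $n\ge c_0p$. Then $D_H(\hat\theta_H,P_{s,\theta})\ge1/4$ with probability at least $1-e^{-n/c_0}$, and $\mathrm E\|\hat\theta_H-\theta\|^2\le p^{-\log p}$.*

*Proof.* Outside the event in R-1,
$$D_H(\hat\theta_H,P_{s,\theta})\ge D_H(\hat\theta_H,P_n)-\tfrac18\ge D_H(\theta,P_n)-\tfrac18\ge\tfrac14,$$
and so $\|\hat\theta_H-\theta\|\le\varepsilon$. In every case $\hat\theta_H$ lies in the convex hull of the sample, whence $\|\hat\theta_H-\theta\|^2\le\sum_h\|X_h-\theta\|^2$. Each coordinate of $X-\theta$ has fourth moment $O(M^2)\le p$. By the Cauchy–Schwarz inequality, the risk is at most $\varepsilon^2+np^{3/2}e^{-n/(2c_0)}\le p^{-\log p}$. ∎

Finding a deep point does not require data of great precision. Every projection of $P_{s,\theta}$ on a unit vector has density at most $2^M$. Rounding to $2M=O((\log p)^6)$ binary places therefore changes the probability of each halfspace by a negligible amount.

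We turn to what a fast procedure can see. The parities in Definition 3.1 carry no noise, so Assumption 2.2 does not apply to them directly. The next lemma shows that the digits of one level can act as noise for a digit of the level above. Let $\kappa:=1-2\eta$, let $S$ be a sum of $M$ independent fair signs, and let $\mu_b$ be the law of $S+2b$, for $b=\pm1$.

**Lemma 3.5.** *If $M\ge8/\kappa$, there are probability distributions $\nu_1$ and $\nu_{-1}$ such that $\nu_1+\nu_{-1}=\mu_1+\mu_{-1}$ and, for $b=\pm1$, the total variation distance between $(1-\eta)\nu_b+\eta\nu_{-b}$ and $\mu_b$ is at most $e^{-\kappa^2M/32}$.*

*Proof.* For $c=\pm1$, put
$$\nu_c(x):=\frac{\mu_1(x)+\mu_{-1}(x)}2+c\,\frac{\mu_1(x)-\mu_{-1}(x)}{2\kappa}\,\mathbf 1\{|x|\le\kappa M/2\}.$$
The second term is odd in $x$, so $\nu_c$ has total mass one. If $x=2h-M$ and $|x|\le\kappa M/2$, then $\mu_{\pm1}(x)=2^{-M}\binom M{h\mp1}$, which gives
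$$\frac{|\mu_1(x)-\mu_{-1}(x)|}{\mu_1(x)+\mu_{-1}(x)}=\frac{|x|(M+1)}{(M^2+x^2)/2+M}\le\frac{2|x|}M\le\kappa.$$
Thus $\nu_c\ge0$. Finally,
$$(1-\eta)\nu_b+\eta\nu_{-b}-\mu_b=-\tfrac b2(\mu_1-\mu_{-1})\mathbf 1\{|x|>\kappa M/2\}.$$
The total variation distance is therefore at most $\frac12\Pr\{|S|\ge\kappa M/4\}$, and Hoeffding's inequality completes the proof. ∎

**Theorem 3.6.** *Suppose that Assumption 2.2 holds and that $k^\gamma\ge\log p\,\log\log p$. For every $C$ there is a negligible sequence $\omega_p$ such that, for every $\theta\in[-p,p]^p$ and every test $T$ of size at most $p^C$,*
$$\big|\mathrm E_s\,P^n_{s,\theta}(T=1)-Q^n_\theta(T=1)\big|\le\omega_p,$$
*where $s$ is a uniformly random key, common to the $n$ observations.*

*Proof.* Define the *core* of an observation as $(a,N_1,\dots,N_J)$, where
$$N_l:=\sum_{j=1}^M\sum_{i=1}^{M+1}2^{-i}\xi_{lij}.$$
The observation is a function of $\theta$, its core, the remaining digits, $R$ and $Z$. The last three are independent of the core and have the same law in both models.

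Given the core, a circuit of polynomial size with enough digits of $\theta$ built in can generate each coordinate of $X$ to within $2^{-p^C-2M}$, outside an event of probability $2^{-M}$. Each coordinate contains an independent $N(0,\sigma^2)$ summand, so it falls that close to a rounding boundary with probability $O(2^{-M})$. It is therefore enough to show that circuits of any fixed polynomial size have negligible advantage between $n$ cores from the two models.

List the $JM^2$ triples $(l,i,j)$ with $i\le M$ in order of decreasing $i$. Let $\mathcal H_m$ be the law of $n$ cores when the digits of the first $m$ triples are replaced, in every observation, by independent fair signs. Thus $\mathcal H_0$ corresponds to the parity model with a random key, and $\mathcal H_{JM^2}$ to the reference distribution.

Let $(l,i,j)$ be the $m$th triple. Under both $\mathcal H_{m-1}$ and $\mathcal H_m$, the digits $\xi_{l,i+1,1},\dots,\xi_{l,i+1,M}$ are independent fair signs. This holds by definition if $i=M$, and by the choice of order otherwise. Let $S$ be their sum. These digits and $\xi_{lij}$ enter the core only through the summand $2^{-i-1}(S+2\xi_{lij})$ of $N_l$.

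Suppose we are given $n$ pairs from one of the two distributions in Assumption 2.2. We draw all the entries of the key other than $s_{lij}$, once for the whole sample. From each pair $(a,c)$ we build a core with that value of $a$. In place of $S+2\xi_{lij}$ we use a draw from $\nu_c$, and we generate all the other digits as in $\mathcal H_m$. There are two cases.

- If the labels $c$ are fair signs, then by Lemma 3.5 the cores have law $\mathcal H_m$.
- If $c=\chi_v(a)\zeta$, their law is within $ne^{-\kappa^2M/32}$ of $\mathcal H_{m-1}$ in total variation, with $v$ in the role of $s_{lij}$.

A circuit of polynomial size can draw from $\nu_c$ with error $2^{-M}$. The whole construction, followed by the given circuit, thus has size polynomial in $p$, which is less than $2^{k^\gamma}$. Applying Assumption 2.2 and summing over $m$, the advantage between $\mathcal H_0$ and $\mathcal H_{JM^2}$ is at most
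$$p^2\big(2^{-k^\gamma}+ne^{-\kappa^2M/32}+2n2^{-M}\big),$$
which is negligible. ∎

For the reference distribution, classical arguments bound the accuracy of every estimator. Let $\Lambda$ be the prior under which the first $K$ coordinates of $\theta$ are zero and the others are independent with density $\lambda(x):=p^{-1}\cos^2\{\pi x/(2p)\}$ on $[-p,p]$. This density has Fisher information $\pi^2/p^2$. The first bound below is the van Trees inequality (Gill and Levit, 1995).

**Lemma 3.7.** *Let $\theta\sim\Lambda$, and let $\tilde\theta$ be a bounded, possibly randomized, estimator based on $n$ observations from $Q_\theta$. Let $R_1,\dots,R_n$ be the multipliers of these observations and*
$$\mathcal I:=\frac{\pi^2}{p^2}+\frac{F_M}{1-\sigma^2}\sum_{h=1}^nR_h^{-2}.$$
*Then, conditionally on the multipliers,*
$$\mathrm E\|\tilde\theta-\theta\|^2\ge J/\mathcal I\qquad\text{and}\qquad\Pr\{\|\tilde\theta-\theta\|\le2\varepsilon\}\le2\varepsilon\sqrt{\mathcal I}.$$

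*Proof.* Fix one of the last $J$ coordinates. Denote its parameter by $\vartheta$, its estimate by $\tilde\vartheta$ and its data by $x\in\mathbb R^n$. Given the multipliers, $(x,\vartheta)$ is independent of the other coordinates and of the randomization, so we condition on these too. The joint density is
$$w(x,\vartheta)=\lambda(\vartheta)\prod_hf_h(x_h-\vartheta),$$
where $f_h$ is smooth and, by R-3, has information at most $F_M/\{(1-\sigma^2)R_h^2\}$. The score $L:=\partial_\vartheta\log w$ is a sum of independent centered terms, so $\mathrm EL^2\le\mathcal I$.

Since $w$ vanishes at $\vartheta=\pm p$, integration by parts gives $\mathrm E\{(\tilde\vartheta-\vartheta)L\}=1$. Hence $\mathrm E(\tilde\vartheta-\vartheta)^2\ge1/\mathcal I$, and summing over the $J$ coordinates proves the first bound. Also, $\sup_\vartheta w(x,\vartheta)\le\frac12\int|\partial_\vartheta w|\,d\vartheta$. Therefore
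$$\Pr\{|\tilde\vartheta-\vartheta|\le2\varepsilon\}\le4\varepsilon\int\sup_\vartheta w(x,\vartheta)\,dx\le2\varepsilon\,\mathrm E|L|\le2\varepsilon\sqrt{\mathcal I}.\qquad∎$$

### 3.3 Lower bound for polynomial-time centers

The next theorem is the main result.

**Theorem 3.8.** *Suppose that Assumption 2.2 holds, and let $0<\beta<2-1/\gamma$. For every large $p$ there is a class $\mathcal P_p$ of centrally symmetric distributions on $\mathbb R^p$, with smooth positive densities and identity covariance, that has the following properties.*

*(i) For every $P\in\mathcal P_p$, with center $\theta$, and every $n\ge c_0p$, Tukey's median has depth at least $1/4$ with probability at least $1-e^{-n/c_0}$, and*
$$\mathrm E\|\hat\theta_H-\theta\|^2\le p^{-\log p}.$$

*(ii) For every polynomial-time estimator $\hat\theta$ there are $P^{(p)}\in\mathcal P_p$, with centers $\theta^{(p)}$, such that under sampling from $P^{(p)}$*
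$$\Pr\big\{D_H(\hat\theta,P^{(p)})>e^{-(\log p)^\beta}\big\}\ \text{ is negligible}\tag{3.4}$$
*and*
$$\mathrm E\|\hat\theta-\theta^{(p)}\|^2\ge(1-o(1))\,\frac pn.\tag{3.5}$$

By Proposition 3.2, the sample mean shows that the constant in (3.5) is sharp.

*Proof.* Take
$$k:=\big\lceil(\log p\,\log\log p)^{1/\gamma}\big\rceil,\qquad t:=\Big\lfloor\frac{\log p}{2\log(k+1)}\Big\rfloor.$$
Conditions (3.1) hold, because $1<1/\gamma<2$ and $K\le(k+1)^t\le\sqrt p$. Moreover $t^2/(2k)=(\log p)^{2-1/\gamma-o(1)}$, so $\alpha\le\exp\{-(\log p)^\beta\}$. Let $\mathcal P_p$ consist of the sign versions of $P_{s,\theta}$, with $s$ regular and $\theta\in[-p,p]^p$. Proposition 3.2 and Corollary 3.4 give everything except (ii).

Let $\tilde\theta$ be the projection of $\hat\theta$ on $[-p,p]^p$. Projecting does not increase the distance to $\theta$. Under sampling from $P_{s,\theta}$, define
$$A(s,\theta):=\mathrm E\|\tilde\theta-\theta\|^2\le4p^3,\qquad B(s,\theta):=\Pr\{\|\tilde\theta-\theta\|\le\varepsilon\}.$$
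For each $\theta$ we apply Theorem 3.6 to two tests of polynomial size, each with enough digits of $\theta$ built in. The first accepts with probability $\|\tilde\theta-\theta\|^2/(4p^3)$, up to an error of $2^{-p}$. The second accepts if $\|\tilde\theta-\theta\|\le\varepsilon$ and rejects if $\|\tilde\theta-\theta\|>2\varepsilon$.

We then average over $\theta\sim\Lambda$ and use Lemma 3.7. In the sign version $\mathcal I=(1+o(1))n$ is not random, and $J=(1-o(1))p$. Thus there is a negligible sequence $\omega'_p$ with
$$\mathrm E_{s,\theta}A\ge J/\mathcal I-\omega'_p,\qquad\mathrm E_{s,\theta}B\le\omega'_p.$$

Let $G$ be the set of pairs $(s,\theta)$ with $s$ regular and $B(s,\theta)\le\sqrt{\omega'_p}$. By (3.2) and Markov's inequality, the complement of $G$ has negligible probability. Since $A\le4p^3$, it also contributes negligibly to $\mathrm E_{s,\theta}A$. As $p/n\ge p^{1-C}$, some pair in $G$ has $A(s,\theta)\ge(1-o(1))p/n$.

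Let $P^{(p)}$ be the distribution given by this pair. Then (3.5) holds. By Theorem 3.3, the probability in (3.4) is at most $B(s,\theta)\le\sqrt{\omega'_p}$. ∎

In the Gaussian version, $X$ given $W$ is normal with mean $\theta$ and covariance $(1-\sigma^2)WW^\top+\sigma^2I_p$. In particular, all its one-dimensional projections are symmetric and unimodal. These extra properties do not make a deep point easy to find.

**Corollary 3.9.** *Under the hypotheses of Theorem 3.8, all its conclusions except (3.5) hold for a class in which each distribution is a mixture of nondegenerate Gaussian distributions with a common mean.*

*Proof.* Use the Gaussian version. Outside an event of probability $n\sqrt\varepsilon$, all $|R_h|\ge\sqrt\varepsilon$, and then $\mathcal I\le3n/\varepsilon$. By Lemma 3.7, under the reference distribution,
$$\Pr\{\|\tilde\theta-\theta\|\le2\varepsilon\}\le n\sqrt\varepsilon+2\sqrt{3n\varepsilon},$$
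which is negligible. The argument for $B$ in the previous proof now applies unchanged. ∎

## 4 Comparison with existing centers for big functional data

Theorem 3.8 places no restriction on an estimator other than its running time. It therefore applies to the pointwise median, to polynomial-time approximations of the spatial median, and to centers computed in polynomial time from random projections. For the random center, and for the task of ordering curves, it has the following consequences.

**Corollary 4.1.** *Suppose that Assumption 2.2 holds, and let $\mathcal P_p$ and $\beta$ be as in Theorem 3.8.*

*(i) Fix $\delta<1/2$. For every polynomial-time rule for computing a random center, there are distributions in $\mathcal P_p$ under which its output is a center of $(d,\delta)$-symmetry with only negligible probability.*

*(ii) There are two points $z_0,z_1\in\mathbb R^p$ with the following property. For every polynomial-time rule for deciding which of them is deeper, there is a distribution in $\mathcal P_p$ under which one has depth $1/2$, the other has depth at most $\exp\{-(\log p)^\beta\}$, and the rule errs with probability at least $1/2-o(1)$.*

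*Proof.* Part (i) follows from Proposition 2.1 and (3.4).

For (ii), let $\mathbf e$ be the last basis vector of $\mathbb R^p$. In the sign version of $Q_0$, the last coordinate is independent of the others, and its density $f$ has information at most $4$. Hence $\int|f'|\le2$. For every measurable $\psi$ with $|\psi|\le1$ and every $x\ge0$, it follows that
$$\Big|\int\psi\,dQ_{x\mathbf e}-\int\psi\,dQ_0\Big|\le2x.\tag{4.1}$$
Take $z_0:=0$ and $z_1:=2\varepsilon\mathbf e$. By Theorem 3.3, the depths are as stated under both $P_{s,z_0}$ and $P_{s,z_1}$. By (4.1), $Q^n_{z_0}$ and $Q^n_{z_1}$ are within $2n\varepsilon$ in total variation. By Theorem 3.6, the two error probabilities add up to at least $1-o(1)$ on average over $s$. By (3.2), they do so for some regular $s$. ∎

Many procedures for big data use the observations only through averages of bounded functions. They are modeled by *statistical queries* (Kearns, 1998). The estimator chooses measurable functions $\psi:\mathbb R^p\to[-1,1]$, adaptively and possibly at random. For each one it receives a number within a given *tolerance* of $\int\psi\,dP$. Its computing time is unlimited. In this model Assumption 2.2 is not needed and the depth is smaller still. The proof uses the Fourier argument of Blum et al. (1994).

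**Theorem 4.2.** *For every $C\ge1$ there is $c>0$ such that the following holds for all large $p$. Consider an estimator that makes at most $p^C$ statistical queries of tolerance $p^{-C}$. There are a centrally symmetric $P$, with smooth positive density and identity covariance, and admissible answers to the queries, such that $D_H(\hat\theta,P)\le p^{-c}$ with probability at least $1-1/p$.*

*Proof.* Let $c_1:=(4C+10)/\log2$ and $k:=\lceil c_1\log p\rceil$. Choose $c_2\in(0,1)$ with $c_2\log(e/c_2)\le1/(3c_1)$, and let $t:=\lfloor c_2k\rfloor$. Then $K\le(e/c_2)^{c_2k}\le\sqrt p$, and $\alpha\le p^{-c}$ for $c:=c_1c_2^2/3$. We use the sign version.

Fix $\psi$ and $\theta$, and replace the parity digits by fair signs one at a time. At the step for $(l,i,j)$, fix the other entries of the key. Let $g(a)$ be half the difference between the conditional expectations of $\psi(X)$ given $a$ when $\xi_{lij}$ is set to $1$ and to $-1$. Then $|g|\le1$, and $g$ does not depend on $s_{lij}$. The step changes $\mathrm E\psi(X)$ by $\pm\mathrm E_a\{g(a)\chi_{s_{lij}}(a)\}$. By Parseval's identity, this quantity has mean absolute value at most $2^{-k/2}$ over $s_{lij}$. Therefore
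$$\mathrm E_s\Big|\int\psi\,dP_{s,\theta}-\int\psi\,dQ_\theta\Big|\le p^22^{-k/2}\le p^{-2C-3}.\tag{4.2}$$

Let $\theta:=x\mathbf e$, with $x$ uniform on $[0,p^{-C}/4]$. Answer each query by $\int\psi\,dQ_0$ if that is admissible, and by the true expectation otherwise.

Consider the run in which all the answers are $\int\psi\,dQ_0$. Its queries and its output are independent of $(s,x)$. By (4.1), (4.2) and Markov's inequality, it coincides with the actual run except with probability $2p^{-3}$. Its output is within $\varepsilon$ of $\theta$ with probability at most $8\varepsilon p^C$. Together with (3.2), this shows that for some regular $s$ and some $x$ we have $\Pr\{\|\hat\theta-\theta\|\le\varepsilon\}\le1/p$. Theorem 3.3 completes the proof. ∎

Some depth is always attainable. For arbitrary data sets, Cherapanamjeri (2024) finds a point of depth of order $1/p$ in polynomial time. Under symmetry, subsampling gains a logarithmic factor. The argument combines R-2 with a bound on random convex hulls of the kind studied by Hayakawa et al. (2023).

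**Theorem 4.3.** *Let $P$ be any distribution on $\mathbb R^p$ with a point $\theta$ of depth at least $1/2$, and let $0<b\le1/10$. Draw $r:=\lceil p^3e^{9bp}\rceil$ independent samples of size $8p$. With probability tending to one as $p\to\infty$, uniformly in $P$ and $b$, their convex hulls have a common point, and every common point has depth at least $b$.*

A common point is found by one linear program in the observed vectors. Its size is polynomial in $p$ when $b=C(\log p)/p$.

*Proof.* Suppose that $\theta$ is outside the hull of one sample, and let $y$ be the point of that hull nearest to $\theta$. By Carathéodory's theorem in the supporting hyperplane at $y$, the point $y$ is also the nearest point of the hull of some $p$ of the observations. The other $7p$ lie in the open halfspace $\{x:\langle x-\theta,y-\theta\rangle>0\}$. That halfspace is determined by the chosen $p$ observations and has probability at most $1/2$. Thus $\theta$ is outside some hull with probability at most
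$$r\binom{8p}p2^{-7p}\le r(e/16)^p\to0.$$

Now regard each sample as one observation from $P^{8p}$. The sets $(H^c)^{8p}$, with $H$ a closed halfspace, have at most $(16rp+1)^{p+1}=e^{O(p^2)}$ traces on $2r$ such observations. If $P(H)<b$, the corresponding set has probability larger than $(1-b)^{8p}\ge e^{-9bp}$. By R-2, outside an event of probability $e^{O(p^2)}2^{-p^3/2}$, each such $H$ is disjoint from one of the samples, and hence from its hull. A common point of the hulls then belongs to no closed halfspace of probability less than $b$. ∎

## 5 Conclusion

Under the subexponential hardness of learning parity with noise, exact symmetry does not make a center easy to find. There are smooth symmetric distributions on which Tukey's median is almost exact with a linear number of observations, while no polynomial-time estimator asymptotically improves on the worst-case risk of the mean. No such estimator can guarantee an approximate center of symmetry either, however weak the fixed level of approximation.

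The results are asymptotic in $p$ and concern specially constructed distributions, whose projections are sharply concentrated in some directions. Such concentration is necessary. If every unit projection of a centrally symmetric $P$ has density at most $L$, the sample mean $\bar X$ has depth at least $1/2-L\|\bar X-\theta\|$. Nor do the results prevent the approximation of the metric depth, which needs the center only up to a small error in norm.

The exact depth attainable in polynomial time remains open. It is at least $C(\log p)/p$ for every fixed $C$ and, under Assumption 2.2, at most $\exp\{-(\log p)^\beta\}$.
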